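\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Monotone linear convergence for a gradient flow\\ with energy and momentum: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the linear convergence theorem of Liu and Tian for the ODE system of the AGEM algorithm under the Polyak--{\L}ojasiewicz condition. Completing one square shows that the momentum never points against the gradient. Hence the objective is monotone, and the rate follows by integration. No control function has to be tuned, the hypothesis is weaker, and the rate is faster. The explicit bound of Liu and Tian has a parameter $\delta\in(0,1)$ and needs a correction. We prove it as stated for $\delta\le 1/2$, give a counterexample for every $\delta\ge 2/3$, and prove it for all $\delta$ with a different exponent in its transient term.
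\end{abstract}

\section{Introduction}
We consider the problem
\[
\min_{\theta\in\R^n} f(\theta)
\]
for a smooth, possibly non-convex function $f$ with minimum value $f^*$. Fix $c$ with $f^*+c>0$ and a starting point $\theta_0$, and put
\[
F=\sqrt{f+c},\qquad F^*=\sqrt{f^*+c},\qquad F_0=F(\theta_0).
\]
The AGEM algorithm of Liu and Tian \cite{LT} moves against a running average $v$ of $\nabla F$, and scales its step by an energy variable $r$:
\[
v_k=\beta v_{k-1}+(1-\beta)\nabla F(\theta_k),\qquad
r_{k+1}=\frac{r_k}{1+2\eta|v_k|^2},\qquad
\theta_{k+1}=\theta_k-2\eta r_{k+1}v_k .
\]
Its limit as $\eta\to0$, with $\epsilon=\beta\eta/(1-\beta)>0$ fixed, is
\begin{subequations}\label{ode}
\begin{align}
\epsilon\dot v&=-v+\nabla F(\theta), & v(0)&=0,\label{odev}\\
\dot r&=-2r|v|^2, & r(0)&=F_0,\label{oder}\\
\dot\theta&=-2rv, & \theta(0)&=\theta_0.
\end{align}
\end{subequations}

We study the decay of $W(t):=f(\theta(t))-f^*$ under the Polyak--{\L}ojasiewicz (PL) condition \cite{P63}: for some $\mu>0$,
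\begin{equation}\label{PL}
\tfrac12|\nabla f(\theta)|^2\ge\mu\,(f(\theta)-f^*)\qquad\text{for all }\theta\in\R^n.
\end{equation}
Let $f$ be $C^2$ and coercive, let $L$ be the largest eigenvalue of $D^2f$ over $\{F\le F_0\}$, and let $r^*=\lim_{t\to\infty}r(t)$. The main quantitative result of \cite{LT}, Theorem 6.1 there, asserts that under \eqref{PL}, for every $\delta\in(0,1)$,
\begin{equation}\label{LTbound}
W(t)\le W(0)\Big(e^{-\frac{2\mu r^*}{F_0(2-\delta)}t}+\frac{2\mu\epsilon}{\delta(2-\delta)}\,e^{-\delta t/\epsilon}\Big)
\end{equation}
whenever $\epsilon\le\min\{\epsilon_1,\epsilon_2\}$, where
\begin{equation}\label{eps}
\epsilon_1=\delta(1-\delta)\frac{F^*}{2LF_0},\qquad
\epsilon_2=\frac{(2-\delta)(1-\delta)}{2\mu}\Big(1+\frac{F^*r^*}{F_0^2}\Big).
\end{equation}

\medskip
\noindent{\bf Contributions.} Write $\gamma:=\epsilon LF_0/F^*$. The condition $\epsilon\le\epsilon_1$ reads $2\gamma\le\delta(1-\delta)$, so it forces $\gamma\le1/8$.
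\begin{enumerate}[(1)]
\item Assuming only $\gamma\le1/4$, we prove that $W$ is non-increasing and that
\[
W(t)\le W(0)\,e^{-\frac{2\mu}{b}\left(t-\frac{\epsilon}{b}\right)},\qquad b=1+2\gamma
\]
(Theorem \ref{main}). If $\epsilon\le\epsilon_1$, then $b<2-\delta$, so this rate is strictly faster than the rate in \eqref{LTbound}.
\item We deduce \eqref{LTbound} as stated for $\delta\le1/2$. For every $\delta\in(0,1)$, we deduce it as stated for $t\ge2\epsilon/(1-\delta)^2$, and for all $t\ge0$ with $e^{-(1-\delta)^2t/\epsilon}$ in place of $e^{-\delta t/\epsilon}$ (Corollary \ref{cor}). Neither the condition $\epsilon\le\epsilon_2$ nor the factor $r^*/F_0\le 1$ is needed.
\item Some correction is unavoidable. For every $\delta\in[2/3,1)$, inequality \eqref{LTbound} is false for a quadratic in one variable, however small $\epsilon$ is (Proposition \ref{counter}).
\end{enumerate}

The proof in \cite{LT} uses the control functions
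\begin{equation}\label{E}
E=aW-\epsilon\langle\nabla f(\theta),v\rangle+\lambda\epsilon r|v|^2 .
\end{equation}
It derives three time-dependent constraints on $(a,\lambda)$ under which $E$ decays, finds a pair that meets them, and then transfers the decay from $E$ to $W$. We replace this construction by the pointwise inequality
\[
|v|^2\le2\langle\nabla F(\theta),v\rangle .
\]
It has no parameter, does not contain $r$, and does not use the PL condition.

\subsection{Related works}
{\bf Energy-adaptive methods.} The energy variable was introduced in \cite{AEGD} and combined with momentum in \cite{AEGDM,LT}. Feng and Liu \cite{FL} treat more general energies, without momentum. For the explicit rate of \eqref{ode} we know of no proof other than the one in \cite{LT}. Our Lemma \ref{bounds} is taken from the proofs of Theorems 5.1 and 5.3 of that paper, and we prove it again here.

\smallskip
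\noindent{\bf Heavy ball dynamics.} Differentiating the product of gradient and velocity is a standard device for damped gradient systems; see Haraux and Jendoubi \cite{HJ} and B\'egout, Bolte and Jendoubi \cite{BBJ}. Apidopoulos, Ginatta and Villa \cite{AGV} obtained explicit global rates for the heavy ball equation under \eqref{PL}, and \eqref{E} is modeled on their work. Up to sign and weights, the function $h$ in our proof consists of the last two terms of \eqref{E}. We use it to obtain a sign, not a decay estimate. Kassing and Weissmann \cite{KW} obtain sharp local rates for the heavy ball equation by a geometric method.

\smallskip
\noindent{\bf Small inertia.} It is well known that a momentum method with small inertia behaves like a gradient flow after an initial layer. Kovachki and Stuart \cite{KS} make this precise with an invariant manifold. Our pointwise inequality is an elementary expression of the same behavior.

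\medskip
Section \ref{sec2} contains the assumptions and the basic solution bounds. The convergence theorem is proved in Section \ref{sec3} and compared with \eqref{LTbound} in Section \ref{sec4}. Section \ref{sec5} is a short discussion.

\section{Solution properties of the ODE system}\label{sec2}
We work under the hypotheses of \cite{LT}.

\begin{assumption}\label{asp}
The function $f\in C^2(\R^n)$ is coercive, and $f^*+c>0$.
\end{assumption}

The set $\Sigma=\{F\le F_0\}$ is compact. It contains a minimizer of $f$, so $L\ge0$. Differentiating $f+c=F^2$ gives
\begin{equation}\label{hess}
2F\nabla F=\nabla f,\qquad 2FD^2F=D^2f-2\nabla F\otimes\nabla F\preceq LI\quad\text{on }\Sigma .
\end{equation}
Along a solution, $F$ and its derivatives are evaluated at $\theta(t)$, and we write
\[
g:=\langle\nabla F,v\rangle .
\]
Directly from \eqref{ode},
\begin{equation}\label{basic}
\dot F=-2rg,\qquad \epsilon\frac{d}{dt}|v|^2=2g-2|v|^2 .
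\end{equation}

\begin{lemma}\label{bounds}
Under Assumption \ref{asp}, system \eqref{ode} has a unique global solution, and
\[
F^*\le F(\theta(t))\le r(t)\le F_0,\qquad |v(t)|\le(1-e^{-t/\epsilon})\max_\Sigma|\nabla F| .
\]
Moreover, $r$ is non-increasing, so $r^*$ exists and lies in $[F^*,F_0]$.
\end{lemma}

\begin{proof}
The vector field is $C^1$, so there is a unique maximal solution. By \eqref{oder}, $r$ is positive and non-increasing. By \eqref{basic},
\[
\frac{d}{dt}\big(r-F-\epsilon r|v|^2\big)=2\epsilon r|v|^4\ge0 .
\]
The bracket vanishes at $t=0$, so $F\le r\le F_0$ and $\theta$ stays in $\Sigma$. Integrating \eqref{odev} gives the bound on $v$. The solution is bounded, and therefore global.
\end{proof}

\section{Monotonicity and convergence rates}\label{sec3}

\begin{theorem}\label{main}
Let Assumption \ref{asp} hold, and suppose that $\gamma=\epsilon LF_0/F^*\le1/4$. Then $W(t)=f(\theta(t))-f^*$ is non-increasing. If $f$ also satisfies \eqref{PL}, then for every $b\ge1+2\gamma$ and all $t\ge0$,
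\begin{equation}\label{rate}
W(t)\le W(0)\exp\Big(-\frac{2\mu}{b}\Big[t-\frac{\epsilon}{b}\big(1-e^{-bt/\epsilon}\big)\Big]\Big).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with gradient flow]
With $b=1+2\gamma$ and $\epsilon\to0$, the right side of \eqref{rate} tends to $W(0)e^{-2\mu t}$. This is the sharp bound for $\dot\theta=-\nabla f(\theta)$ under \eqref{PL}. For $\epsilon>0$ an initial delay must appear, because $\dot W(0)=0$.
\end{remark}

The proof has two steps. The first bounds $|v|^2$ by $g$, which makes $W$ monotone. The second uses this monotonicity to bound $g$ from below.

\begin{proof}
Step 1: Alignment of the momentum. By \eqref{ode}, \eqref{hess} and $r/F\le F_0/F^*$,
\begin{equation}\label{dg}
\epsilon\dot g+g=|\nabla F|^2-2\epsilon r\langle D^2F\,v,v\rangle\ \ge\ |\nabla F|^2-\gamma|v|^2 .
\end{equation}
Put $h=2g-|v|^2$. By \eqref{basic}, \eqref{dg} and $\gamma\le1/4$,
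\[
\epsilon\dot h+h\ \ge\ 2|\nabla F|^2-2g+(1-2\gamma)|v|^2\ \ge\ \tfrac12|2\nabla F-v|^2\ \ge\ 0 .
\]
Since $h(0)=0$, it follows that
\begin{equation}\label{align}
|v|^2\le2g\qquad\text{for all }t\ge0 .
\end{equation}
In particular $g\ge0$, so $F$ and $W$ are non-increasing in $t$ by \eqref{basic}.

\smallskip
Step 2: Decay of $W$. Insert \eqref{align} into \eqref{dg} and use \eqref{PL}:
\[
\epsilon\dot g+bg\ \ge\ |\nabla F|^2=\frac{|\nabla f|^2}{4F^2}\ \ge\ \frac{\mu W}{2F^2}.
\]
The quotient $W/F^2=1-(F^*/F)^2$ is non-increasing in $t$ by Step 1, and $g(0)=0$. Hence
\[
g(t)\ \ge\ \frac{\mu W(t)}{2F(\theta(t))^2}\int_0^t e^{-b(t-\tau)/\epsilon}\,\frac{d\tau}{\epsilon}
=\frac{\mu W(t)}{2bF(\theta(t))^2}\big(1-e^{-bt/\epsilon}\big).
\]
As $\dot W=2F\dot F=-4rFg$, we obtain
\begin{equation}\label{dW}
\dot W\le-\frac{2\mu}{b}\,\frac rF\,\big(1-e^{-bt/\epsilon}\big)W .
\end{equation}
Since $r\ge F$ by Lemma \ref{bounds}, integration gives \eqref{rate}.
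\end{proof}

\section{Comparison with the bound of Liu and Tian}\label{sec4}

\subsection{Recovery and correction}
Passing from \eqref{rate} to a sum of two exponentials takes only scalar inequalities.

\begin{corollary}\label{cor}
Let Assumption \ref{asp} and \eqref{PL} hold. Let $\delta\in(0,1)$ and $\epsilon\le\epsilon_1$. Then
\begin{equation}\label{two}
W(t)\le W(0)\Big(e^{-\frac{2\mu}{2-\delta}t}+\frac{2\mu\epsilon}{\delta(2-\delta)}\,e^{-\sigma t/\epsilon}\Big)\qquad\text{for all }t\ge0
\end{equation}
in each of the following cases:
\begin{enumerate}[(1)]
\item $\sigma=\delta$ and $\delta\le1/2$;
\item $\sigma=(1-\delta)^2$ and $\delta$ is arbitrary. Here the second term can be omitted for $t\ge2\epsilon/(1-\delta)^2$.
\end{enumerate}
In particular, since $r^*\le F_0$, inequality \eqref{LTbound} holds if $\delta\le1/2$ or $t\ge2\epsilon/(1-\delta)^2$.
\end{corollary}

\begin{proof}
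We have $2\gamma\le\delta(1-\delta)\le1/4$, so Theorem \ref{main} applies with any $b\ge1+\delta(1-\delta)$. Put $s=t/\epsilon$ and write $x_+=\max\{x,0\}$. For $x,y\ge0$ we have $e^{-x}\le e^{-y}+(y-x)_+$. Thus \eqref{rate} gives
\[
W(t)\le W(0)\Big(e^{-\frac{2\mu}{2-\delta}t}+2\mu\epsilon R_+\Big),\qquad R:=\frac1{b^2}-\frac sb+\frac{s}{2-\delta},
\]
and it suffices to show that $\delta(2-\delta)R_+\le e^{-\sigma s}$.

(1) Take $b=5/4$. Here $\delta(2-\delta)\le3/4$ and $2-\delta\ge3/2$. Using $1+x\le e^x$ and $e^{7/5}<5$, we get
\[
\frac34R\le\frac15\Big(\frac{12}5-\frac s2\Big)\le\frac15e^{7/5-s/2}\le e^{-\delta s}.
\]

(2) Take $b=1+\delta(1-\delta)$ and $z=(1-\delta)^2s$. Since $2-\delta-b=(1-\delta)^2$ and $b\ge1$,
\[
(2-\delta)R_+=\frac1b\Big(\frac{2-\delta}{b}-z\Big)_+\le(2-z-\delta)_+ .
\]
This vanishes for $z\ge2$. For $z<2$ we have $\delta(2-z-\delta)\le(1-z/2)^2\le e^{-z}$.
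\end{proof}

\subsection{A counterexample}

\begin{proposition}\label{counter}
Let $n=1$, $f(\theta)=\theta^2/2$, $c=50$ and $\theta_0=1$, so that $\mu=L=1$. For every $\delta\in[2/3,1)$ and every $\epsilon\in(0,1/50]$, inequality \eqref{LTbound} fails at $t=2\epsilon$.
\end{proposition}

For each such $\delta$, the hypothesis $\epsilon\le\min\{\epsilon_1,\epsilon_2\}$ holds for all small $\epsilon$. It holds, for example, when $\delta=3/4$ and $\epsilon=1/50$.

\begin{proof}
Put $q=F_0/F^*=\sqrt{1.01}<1.005$. On $\Sigma=[-1,1]$ we have $|F'|\le1/(2F^*)$, so Lemma \ref{bounds} gives $|\dot\theta|\le q(1-e^{-t/\epsilon})$. Hence $\theta(2\epsilon)\ge1-q(1+e^{-2})\epsilon$, and
\[
\frac{W(2\epsilon)}{W(0)}=\theta(2\epsilon)^2\ge2\theta(2\epsilon)-1\ge1-2q(1+e^{-2})\epsilon>1-2.29\,\epsilon .
\]
The bracket in \eqref{LTbound} decreases in $\delta$, and $r^*/F_0\ge1/q>0.995$. At $t=2\epsilon$, comparison with $\delta=2/3$ shows that it is at most
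\[
e^{-2.985\,\epsilon}+\tfrac94e^{-4/3}\epsilon\ \le\ 1-2.985\,\epsilon+4.5\,\epsilon^2+0.595\,\epsilon\ \le\ 1-2.3\,\epsilon .\qedhere
\]
\end{proof}

\begin{remark}[Source of the discrepancy]
Step 3 of the proof in \cite{LT} reaches the inequality
\begin{equation}\label{theirs}
\dot W+KW\le KW(0)e^{-b_*t/\epsilon},\qquad K(t)=\frac{2\mu r(t)}{(2-\delta)F_0},
\end{equation}
with a constant $b_*\in[\delta,2-\delta]$. This inequality is correct and does imply linear convergence. The slip occurs in its integration, where $\int_0^te^{-b_*\tau/\epsilon}d\tau$ is bounded by $(\epsilon/b_*)e^{-b_*t/\epsilon}$.

Our proof also gives \eqref{theirs}, and hence everything that follows from it. Indeed, take $b=2-\delta$ in \eqref{dW} and use $F\le F_0$. Then
\[
\dot W+KW\le KWe^{-(2-\delta)t/\epsilon}\le KW(0)e^{-b_*t/\epsilon}.
\]
\end{remark}

\section{Discussion}\label{sec5}
The inequality \eqref{align} controls the trajectory as well as the objective. It gives $|\dot\theta|^2\le8r^2g\le-2(F_0/F^*)\dot W$, so by the Cauchy--Schwarz inequality
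\[
\int_t^{t+1}|\dot\theta|\,d\tau\le\sqrt{2(F_0/F^*)\,W(t)} .
\]
Under \eqref{PL}, summing over unit intervals shows that $\theta(t)$ has finite length and converges to a minimizer at the rate $O(e^{-\mu t/b})$.

The constant $1/4$ in the monotonicity statement cannot be increased. For $f=\theta^2/2$ and $\theta_0=1$, system \eqref{ode} gives
\[
\epsilon\ddot\theta+(1+2\epsilon v^2)\dot\theta+\frac rF\,\theta=0 .
\]
As $c\to\infty$ we have $\gamma\to\epsilon$, while $v\to0$ and $r/F\to1$ uniformly by Lemma \ref{bounds}. The limit equation $\epsilon\ddot\theta+\dot\theta+\theta=0$ oscillates when $\epsilon>1/4$. For such $\epsilon$ and large $c$, continuous dependence shows that $\theta$ changes sign, so $W$ is not monotone.

We have not decided whether the uncorrected inequality \eqref{LTbound} holds for $1/2<\delta<2/3$ on the initial interval $t<2\epsilon/(1-\delta)^2$. Theorem \ref{main} and Corollary \ref{cor}(2) hold in that range as well.

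\end{document}
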